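\documentclass[aps,prd,onecolumn,nofootinbib,amsmath,amssymb]{revtex4-2}
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\Tr}{\operatorname{Tr}}

\begin{document}

\title{Exact Spread Complexity of Generic States from Level Statistics:\\ A Self-Interacting Walk on the Krylov Chain}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine the full time dependence of the ensemble-averaged spread complexity of large random matrices for generic initial states, meaning random states matched to the Dyson index $\beta$. The answer is given by a classical particle with memory. It moves on $[0,1)$ at unit speed, is reflected at $0$, and on its $i$th passage through $x$ in a given direction it turns around at rate $(2/\beta)(2i-1)/(1-x)$. For the circular $\beta$-ensembles, a discrete version of this particle reproduces the averaged Krylov distribution exactly, at every finite dimension and time. After an explicit change of variables, the continuum particle gives the large-dimension limit on the Heisenberg time scale for every Hamiltonian with $\mathrm{Sine}_\beta$ local statistics whose density of states is continuous in the bulk and is a mixture of arcsine laws on nested intervals. This covers the GOE, GUE and GSE, Wigner matrices, and their unfolded spectra. Every exponential time average of the limiting curve is strictly increasing in $\beta$. The curve is also a lower bound for the infinite-temperature thermofield double, whose exact curve we do not determine.
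\end{abstract}

\maketitle

\section{Introduction and summary}

Spread complexity measures how far an evolving state has travelled along the Krylov chain generated by its Hamiltonian~\cite{BCMW}. In a chaotic system with $D$ levels it grows for a time of order $D$, overshoots, and relaxes to a plateau. The shape of this curve depends on the Dyson index $\beta$~\cite{EJX}, and it is widely used as a test of chaos. It has also been proposed as a description of the late-time length of a wormhole~\cite{BMNW}. For the spectral form factor, the random-matrix curve against which models are compared is known exactly. To our knowledge, the literature has no counterpart for spread complexity.

Basu, Das and Madlala~\cite{BDM} approached this problem in the energy basis. They observed that the kernel of the complexity operator is nearly banded, and replaced it by the kernel of a uniform lattice. For an unfolded spectrum and the infinite-temperature thermofield double (TFD), this gives
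\begin{equation}
\frac{\EE\, C_{\rm unfold}(\tau)}{D}\simeq\frac12-\sum_{k\ge1}\frac{\Phi_k(\tau)}{4k^2-1},
\label{eq:BDM}
\end{equation}
where $\Phi_k$ is the cosine transform of the $k$th spacing distribution. They found that the replacement does not become exact at large $D$. They left open the analytic treatment of the true random-matrix kernel, and the relation between folded and unfolded complexities (see also~\cite{EHJP}).

Exact results exist for parts of the problem. These include three-level ensembles~\cite{Nandy} and the regime of linear growth~\cite{Chak}. The plateau was studied in~\cite{BMWlate}. Closest to the present work, Medina-Guerra, Gornyi and Gefen~\cite{MGG} computed the stationary Krylov profile of the circular ensembles with a generic initial state.

In this work we solve the time-dependent problem for generic initial states and every $\beta>0$. Put
\begin{equation}
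\kappa=\frac2\beta,\qquad \sigma(x)=\frac{\kappa}{1-x}.
\end{equation}
Let $X_u$ be the position at time $u$ of a particle that starts at $0$, moves at unit speed, is reflected at $0$, and obeys one further rule:
\begin{quote}
\emph{On its $i$th passage through $x$ in a given direction, the particle reverses at rate $(2i-1)\,\sigma(x)$.}
\end{quote}
The factor $2i-1=i^2-(i-1)^2$ comes from interference. After $i$ passages, $i$ reflection amplitudes have added coherently.

For an unfolded spectrum with $\mathrm{Sine}_\beta$ local statistics and a generic state, we prove that for every $\tau\ge0$
\begin{equation}
\lim_{D\to\infty}\frac{\EE\, C_{\rm unfold}(\tau)}{D}=\frac\pi4\;\EE\sin\!\Big(\frac\pi2X_{\tau/\pi}\Big).
\label{eq:unfolded}
\end{equation}
This is a special case of Theorem~\ref{thm:main}, which gives the entire averaged distribution along the chain for a class of densities of states including the uniform, semicircle and Gaussian laws. The density of states enters only through an energy-dependent change of space and time variables. For generic states, this settles the relation between folded and unfolded complexities. The symmetry class enters only through the strength $\kappa$ of the reversals. We deduce that exponential time averages of the curve are strictly ordered as GOE $<$ GUE $<$ GSE. For the TFD we obtain bounds, not an equality.

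The proof has two main steps. The first is an identity at finite $D$ (Theorem~\ref{thm:finite}): a quantum walk through a line of independent scatterers with uniform random phases has the same averaged position law as an explicit classical walk with memory. The second is an exact form of kernel universality. We show that the Krylov projectors are asymptotically local functions of the levels and weights. The solution for the circular ensembles then transfers to Hamiltonians with the same local statistics.

Several ingredients come from earlier work. Schanz and Smilansky~\cite{SS} grouped paths on a disordered chain by their passage numbers, and factorized the coherent sums, to compute a return probability. Equations~\eqref{eq:QR} below are of the type introduced by Berezinskii~\cite{Ber}, and birth--death chains indexed by position are a standard way to solve them~\cite{FGPS}. What we add is a classical motion in real time, with a local rule, whose passage numbers are these chains. We build it from a conserved quantum current, in the spirit of Bell~\cite{Bell}, and analyse it as in T\'oth's work on self-interacting walks~\cite{Toth}. The transfer step uses constrained equilibrium measures~\cite{Rakh,DS} and a determinant argument due to L\"uck~\cite{Luck}.

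Section~\ref{sec:setup} fixes the setting and states the main theorem. Section~\ref{sec:finite} proves the finite-$D$ identity, and section~\ref{sec:cont} takes its continuum limit. Section~\ref{sec:univ} proves the main theorem. Section~\ref{sec:examples} treats examples, the dependence on $\beta$, and the TFD. Section~\ref{sec:closing} lists what remains open. Two technical proofs are in the appendices.

\section{Spread complexity of generic states}
\label{sec:setup}

Let $H$ have levels $E_1,\dots,E_D$, which may be random or deterministic. Write $|\psi_0\rangle=\sum_i\sqrt{w_i}\,|E_i\rangle$ and $\psi(t)=e^{-iHt}\psi_0$. Let $P_n$ be the orthogonal projector onto the span of $\psi_0,\dots,H^{n-1}\psi_0$. The occupation of the $n$th Krylov site is $|\phi_n(t)|^2=\|(P_{n+1}-P_n)\psi(t)\|^2$, and the spread complexity is
\begin{equation}
C(t)=\sum_n n\,|\phi_n(t)|^2=\sum_{n=1}^{D-1}\|(1-P_n)\psi(t)\|^2 .
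\label{eq:C}
\end{equation}
Up to normalization, the Krylov kernel of~\cite{BDM} is the matrix of $\sum_n(1-P_n)$ in the energy basis.

We call the state \emph{generic} if $w_i=\gamma_i/\sum_j\gamma_j$, where the $\gamma_i$ are independent gamma variables of shape $\beta/2$ and mean $1$, independent of the levels. For $\beta=1,2,4$ these are the weights of a uniformly random real, complex or quaternionic unit vector. (For $\beta=4$, $D$ counts Kramers pairs.) In the GOE, GUE and GSE, any fixed vector of the matching type is generic. The symbol $\EE$ averages over both levels and weights.

We make two assumptions on the spectrum. Let $(I_\xi)_{0<\xi<1}$ be a decreasing family of nonempty bounded open intervals, with union $I_0$. For $I_\xi=(a,b)$, let $\omega_\xi(E)=1/\big(\pi\sqrt{(E-a)(b-E)}\big)$ on $I_\xi$ and $\omega_\xi=0$ elsewhere. Define
\begin{equation}
\rho_p(E)=\int_0^p\omega_\xi(E)\,d\xi,\qquad \rho=\rho_1 .
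\label{eq:rho}
\end{equation}
This is the usual relation between a density of states and slowly varying Lanczos coefficients~\cite{KVA,BMWtri}, but we assume nothing about the actual Lanczos coefficients. The function $\rho_p$ has integral $p$, equals $\rho$ outside $I_p$, and is lower semicontinuous by Fatou's lemma.

Let $\mathrm{Sine}_\beta$ be the local limit of the circular $\beta$-ensemble, normalized to unit density~\cite{KS}.
\begin{itemize}
\item[(H1)] $D^{-1}\sum_i\delta_{E_i}$ converges weakly in probability to a density $\rho$ of the form~\eqref{eq:rho}, which is finite and continuous on $I_0$.
\item[(H2)] For every compact interval $J\subset I_0$ of positive length, and an independent $E$ uniform in $J$, the points $D\rho(E)(E_i-E)$ converge in law to $\mathrm{Sine}_\beta$.
\end{itemize}
Both hold for the Gaussian $\beta$-ensembles, whose bulk limit exists and equals the circular one~\cite{VV,Nak}. With $\beta=1,2$ they hold for standard real and complex Wigner matrices with all moments finite, whose bulk correlation functions converge to the Gaussian ones~\cite{BEYY}. They also hold for the unfolded versions of these spectra.

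For $E\in I_0$, the function $p\mapsto\rho_p(E)$ increases continuously and strictly until it reaches $\rho(E)$. We can therefore define $p_E(x)$ for $0\le x<1$ by
\begin{equation}
\rho_{p_E(x)}(E)=x\,\rho(E).
\end{equation}

\begin{theorem}
\label{thm:main}
Let $\beta>0$, assume (H1) and (H2), and let the initial state be generic. Draw $E$ from $\rho$, independently of the walk $X$, and set
\begin{equation}
Y_s=p_E\big(X_{s/(\pi\rho(E))}\big).
\end{equation}
Then for every $s\ge0$ the measure $\sum_n\EE|\phi_n(sD)|^2\,\delta_{n/D}$ converges weakly to the law of $Y_s$ as $D\to\infty$. In particular,
\begin{equation}
\lim_{D\to\infty}\frac{\EE\,C(sD)}{D}=c_\beta(s):=\int\rho(E)\;\EE\,p_E\big(X_{s/(\pi\rho(E))}\big)\,dE .
\label{eq:main}
\end{equation}
\end{theorem}

One unit of time for the walk is half the local Heisenberg time $2\pi D\rho(E)$.

\section{The averaged Krylov chain as a classical walk}
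\label{sec:finite}

Let $U$ be a $D\times D$ unitary with cyclic vector $\psi_0$. Orthonormalize $\psi_0,U\psi_0,U^{-1}\psi_0,U^2\psi_0,\dots$, as in~\cite{KT}, and let $\phi_n(t)$ be the components of $U^t\psi_0$. In this basis $U$ has the CMV form~\cite{CMV,Simon}
\begin{equation}
U=(\Theta_0\oplus\Theta_2\oplus\cdots)(1\oplus\Theta_1\oplus\Theta_3\oplus\cdots),\qquad
\Theta_j=\begin{pmatrix}\bar\alpha_j&\sqrt{1-|\alpha_j|^2}\\ \sqrt{1-|\alpha_j|^2}&-\alpha_j\end{pmatrix}.
\label{eq:CMV}
\end{equation}
The block $\Theta_j$ acts on sites $j$ and $j+1$. We have $|\alpha_j|<1$ for $j\le D-2$, while $|\alpha_{D-1}|=1$ and the last block reduces to the number $\bar\alpha_{D-1}$.

Suppose the eigenphases follow the circular $\beta$-ensemble and the state is generic. Killip and Nenciu~\cite{KN} proved that the $\alpha_j$ are then independent and rotation invariant, with
\begin{equation}
\PP(|\alpha_j|^2>r)=(1-r)^{(D-1-j)/\kappa},\qquad j\le D-2 .
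\label{eq:KN}
\end{equation}

Equation~\eqref{eq:CMV} describes a particle with a site and a direction. Scatterer $j$ lies between sites $j$ and $j+1$, and scatterer $-1$ is a wall with reflection amplitude $1$. In one step the particle meets the scatterer it faces. It is either transmitted to the next site, or reflected, in which case it stays and turns around. It starts at site $0$ facing the wall, and one application of $U$ is two steps.

For each $j\ge0$, define amplitudes $f_j^\pm(l,m)$ for $l,m\ge0$ by
\begin{equation}
\begin{pmatrix}f_j^-(l,m)\\ f_j^+(l,m)\end{pmatrix}=\Theta_j\begin{pmatrix}f_j^-(l-1,m)\\ f_j^+(l,m-1)\end{pmatrix}.
\label{eq:f}
\end{equation}
Here $f_j^-(-1,0)=1$, and all other values with a negative argument are zero. Put $F_j^\pm=\EE|f_j^\pm|^2$. Since $\Theta_j$ is unitary,
\begin{equation}
\Delta_j(l,m):=F_j^-(l,m)-F_j^+(l,m-1)=F_j^-(l-1,m)-F_j^+(l,m).
\label{eq:Delta}
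\end{equation}

The classical walk has the same states, moves and initial condition. Suppose that scatterer $j$ has so far sent the walker $l$ times to the left and $m$ times to the right. At the next visit it reflects the walker with probability
\begin{equation}
\frac{\max\{\Delta_j(l,m),0\}}{F_j^-(l-1,m)}\quad\text{(arrival from the left)},\qquad
\frac{\max\{-\Delta_j(l,m),0\}}{F_j^+(l,m-1)}\quad\text{(arrival from the right)}.
\label{eq:rule}
\end{equation}
By~\eqref{eq:Delta} these numbers lie in $[0,1]$, with the convention $0/0=0$. Let $W_N$ be the site of the walker after $N$ steps.

\begin{theorem}
\label{thm:finite}
If $\alpha_0,\dots,\alpha_{D-1}$ are independent and each has a rotation-invariant law, then for all $n$ and all integers $t\ge0$,
\begin{equation}
\EE|\phi_n(t)|^2=\PP(W_{2t}=n).
\end{equation}
\end{theorem}

\begin{proof}
Let $t\ge1$ and consider the paths of $2t$ steps that end at site $n$. Parity fixes their final direction. The \emph{word} of a path at scatterer $j$ lists the directions $\pm$ in which $j$ has sent the particle. The particle first reaches $j\ge0$ from the left, and afterwards returns from the side to which it was last sent. Hence the word determines which visits were reflections. The quantum amplitude and the classical probability of a path are therefore both products over $j$ of functions of its words.

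Call two paths equivalent if at every $j$ their words have the same number $l_j$ of minus signs and $m_j$ of plus signs.

\emph{Step 1: different classes do not interfere.} Under $\alpha_j\to e^{i\theta}\alpha_j$, the amplitude of a path is multiplied by $e^{-id_j\theta}$. Here $d_j$ is the number of reflections on the left face of $j$ minus the number on its right face. Adding the number of rightward transmissions to both counts gives
\[
d_j=m_{j-1}-\epsilon_j-m_j ,
\]
where $\epsilon_j=1$ if the path ends at site $j$ facing right, and $\epsilon_j=0$ otherwise. Since $m_{D-1}=0$, the $d_j$ determine the $m_j$. They also determine the $l_j$, because rightward and leftward passages through site $j$ alternate and the final state is fixed. Averaging over the phases thus removes all cross terms between different classes.

\emph{Step 2: each class is a Cartesian product.} In any path, the last letter of every nonempty word points towards the final site. Conversely, take any words with the letter counts of a given class and with these last letters. Run the particle by reading them, until it faces a scatterer whose word is used up.

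Let $v$ be the scatterer faced at the end of the paths in the class. The letter counts provide exactly as many approaches to each scatterer as departures from it, except for one extra approach to $v$. The run can therefore halt only at $v$, and only after all approaches to $v$ have been made. These include the last letters of both neighbours of $v$, so the words of the neighbours are used up. All approaches to the neighbours have then been made as well. Continuing outwards, we see that every word is used up. The word at $v$ fixes the side of the final approach, so the run is a path in the class.

\emph{Step 3: the quantum weight of a class.} By~\eqref{eq:f}, $f_j^\pm(l,m)$ is the total amplitude of the words that consist of $l$ minus signs and $m$ plus signs in any order, followed by the letter $\pm$. By Step 2, the amplitude of a class is a product of one such factor for each visited scatterer. By independence, its mean square is the product of the corresponding $F_j^\pm$.

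\emph{Step 4: the classical weight of a class.} We claim that the total classical probability of the same set of words is $F_j^\pm(l,m)$. We use induction on $l+m$. The weights arriving at $(l,m)$ from the left and from the right are $F_j^-(l-1,m)$ and $F_j^+(l,m-1)$. By~\eqref{eq:rule}, the weight sent to the left is
\[
\max\{\Delta_j,0\}+F_j^+(l,m-1)-\max\{-\Delta_j,0\}=F_j^-(l,m).
\]
By~\eqref{eq:Delta}, the remaining weight is $F_j^+(l,m)$. This proves the claim. By Step 2 the classical and quantum weights of each class agree, and we sum over classes.
\end{proof}

The same walk encodes the level statistics. Generic weights have $\EE\, w_iw_j=(1+\kappa\delta_{ij})/(D(D+\kappa))$. The form factor of the circular $\beta$-ensemble is therefore given by a return probability:
\begin{equation}
\EE|\Tr U^t|^2=D(D+\kappa)\,\PP(W_{2t}=0)-\kappa D .
\label{eq:SFF}
\end{equation}
As a check, take $D=2$ and $\beta=2$. Recursion~\eqref{eq:f} gives $\PP(W_{2t}=0)=\frac12,\frac23,\frac23$ for $t=1,2,3$, and~\eqref{eq:SFF} returns the known values $\min(t,2)$.

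\section{The continuum walk}
\label{sec:cont}

We construct $X$ as follows. For each $i\ge1$ and each sign, place \emph{mirrors of type} $(i,\pm)$ on $(0,1)$ according to independent Poisson processes of intensity $(2i-1)\sigma(y)\,dy$. A mirror of type $(i,+)$ reflects the particle the $i$th time it arrives moving right, and is otherwise transparent. Type $(i,-)$ does the same for arrivals moving left.

After finitely many reversals, only finitely many mirrors in any $[0,1-\delta]$ can act on the next run. Unused mirrors of type $(1,+)$ accumulate at $1$. The next reversal is therefore always well defined.

\begin{proposition}
\label{prop:RK}
Almost surely, $X$ stays in $[0,1)$ and reverses finitely often in bounded time. If $T$ is an independent exponential time of rate $\eta>0$, then for $0<x<1$
\begin{equation}
\PP(X_T>x)=\sum_{m\ge0}Q_m(x)\,\big[R_m(x)-R_{m+1}(x)\big],
\label{eq:Laplace}
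\end{equation}
where $Q_m$ and $R_m$ are defined in~\eqref{eq:QRdef} below. They satisfy $Q_m(0)=R_m(1)=1$ and
\begin{equation}
\begin{aligned}
\partial_xQ_m&=\sigma\,\big[(m+1)^2(Q_{m+1}-Q_m)+m^2(Q_{m-1}-Q_m)\big]-\eta(2m+1)Q_m,\\
-\partial_xR_m&=\sigma\,m^2\,(R_{m+1}-2R_m+R_{m-1})-2\eta m R_m .
\end{aligned}
\label{eq:QR}
\end{equation}
\end{proposition}

\begin{proof}
Consider a trajectory with finitely many reversals, stopped at its $k$th leftward arrival at $x$. For $y\ge x$, let $M(y)$ be its number of rightward passages through $y$. Then $M(x)=k$. As $y$ increases, $M$ drops by one at each mirror $(i,+)$ with $i\le M$, and rises by one at each mirror $(i,-)$ with $i\le M$. Since $\sum_{i\le M}(2i-1)=M^2$, this rule defines a Markov chain in $y$ with up and down rates both equal to $\sigma M^2$. We call it the \emph{right chain}. It is a time-changed simple random walk, and $\int^1\sigma=\infty$. Hence it is absorbed at zero before $y=1$, after finitely many jumps.

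To exclude explosion, take $x=0$ and construct $M$ from the mirrors by this rule. Keep only the finitely many mirrors at which $M$ jumps, and add a wall at $1$. The resulting motion returns to the origin $k$ times. Its passage numbers obey the same rule, so they equal $M$. Consequently it never reaches the added wall, and no discarded mirror would have acted. It thus coincides with $X$ up to the $k$th return, which occurs at time $2\int_0^1M\,dy$.

The generator of the right chain maps $1/(m+1)$ to at most $2\sigma/(m+1)$. Therefore
\[
\EE\,\frac1{M(y)+1}\le\frac{(1-y)^{-2\kappa}}{k+1}.
\]
Since $M(y)$ increases with $k$, it tends to infinity almost surely. The return times thus tend to infinity, and each $x<1$ is crossed infinitely often.

Now fix $x>0$ and stop at the $(m+1)$th rightward passage through $x$. For $y\le x$, let $M'(y)$ count the leftward passages, so that there are $M'(y)+1$ rightward ones and $M'(x)=m$. As $y$ decreases, $M'$ rises by one at each mirror $(i,+)$ with $i\le M'+1$, and drops by one at each mirror $(i,-)$ with $i\le M'$. This \emph{left chain} has rates $\sigma(M'+1)^2$ and $\sigma M'^2$. It does not explode, because it counts the passages of a path with finitely many reversals.

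The time spent to the left of $x$ before the $(m+1)$th rightward passage is $T^L_m=\int_0^x(2M'+1)\,dy$. The time spent to the right of $x$ before the $k$th leftward passage is $T^R_k=2\int_x^1M\,dy$. The two families are independent, since they depend on disjoint sets of mirrors. Define
\begin{equation}
Q_m(x)=\EE\,e^{-\eta T^L_m},\qquad R_m(x)=\EE\,e^{-\eta T^R_m}.
\label{eq:QRdef}
\end{equation}
The particle is beyond $x$ exactly during the time intervals $(T^L_m+T^R_m,\;T^L_m+T^R_{m+1})$, $m\ge0$. This gives~\eqref{eq:Laplace}. Equations~\eqref{eq:QR} are the backward equations of the two chains.
\end{proof}

\begin{proposition}
\label{prop:conv}
For the laws~\eqref{eq:KN}, the process $W_{\lfloor uD\rfloor}/D$ converges in law to $X_u$, uniformly on bounded time intervals.
\end{proposition}

\begin{proof}
Fix $K$ and $\delta$, and consider the first $2K$ visits to a scatterer $j\le(1-\delta)D$. By~\eqref{eq:KN},
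\[
\mu_j:=\EE|\alpha_j|^2=\frac{\sigma(j/D)}{D}+O(D^{-2}),\qquad \EE|\alpha_j|^4=O(D^{-2}).
\]
The words counted by $f_j^-(l,m)$ and $f_j^+(l,m-1)$ contain at least $|l-m+1|$ reflections. Those counted by $f_j^-(l-1,m)$ and $f_j^+(l,m)$ contain at least $|l-m|$. The two expressions in~\eqref{eq:Delta} then give $\Delta_j(l,m)=O(D^{-2})$ unless $m\in\{l,l+1\}$.

The word without reflections is $+-+-\cdots$. A single reflection on a given face can be inserted at any visit to that face, and these words have equal amplitudes. Up to $O(D^{-2})$ we obtain
\[
F_j^-(k,k)=F_j^+(k,k+1)=(k+1)^2\mu_j,\qquad F_j^+(k,k-1)=F_j^-(k-1,k+1)=k^2\mu_j .
\]
To the same accuracy, $\Delta_j(k,k)=-\Delta_j(k,k+1)=(2k+1)\mu_j$.

The first reflection at $j$ therefore occurs on the $i$th arrival from a given side with probability $(2i-1)\mu_j+O(D^{-2})$. The expected number of reflections is $\sum_{l+m<2K}|\Delta_j(l,m)|$, which exceeds the probability of at least one reflection by $O(D^{-2})$. So two or more reflections have probability $O(D^{-2})$.

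The words of different scatterers can be sampled independently in advance. By the Poisson limit theorem, the positions and types of the reflections converge to the mirrors in $[0,1-\delta]$ with $i\le K$. For finitely many mirrors at distinct positions, the order of the reversals depends only on their order and types, and the times depend continuously on their positions. Finally, by Proposition~\ref{prop:RK}, on a bounded time interval $X$ stays below $1-\delta$ and passes each point fewer than $K$ times, with probability tending to one as $\delta\to0$ and $K\to\infty$.
\end{proof}

\section{Exact kernel universality}
\label{sec:univ}

We now prove Theorem~\ref{thm:main}. Write $\psi_s=\psi(sD)$. We shall build a positive matrix that is local in energy, lies almost inside the range of $P_n$, and has almost the same rank. A function of this matrix then approximates $P_n$, and it can be evaluated in the circular ensemble.

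\subsection*{The light cone}

The first lemma says that the part of the state at energy $E$ does not pass site $pD$ before time $\pi\rho_p(E)D$. It is proved in appendix~\ref{app:cone}.

\begin{lemma}
\label{lem:cone}
Assume (H1) and let $0<p<1$. Let $h$ be continuous with compact support, and let $0\le s_0<\pi\min_{\operatorname{supp}h}\rho_p$. There are polynomials $q_s$ of degree less than $\lfloor pD\rfloor$ such that
\[
\sup_{|s|\le s_0}\ \max_i\big|h(E_i)e^{-isDE_i}-q_s(E_i)\big|\longrightarrow0\quad\text{in probability}.
\]
\end{lemma}

\subsection*{Locality in energy}

A \emph{test function} is a nonnegative, compactly supported function that is either smooth or of the form $c\,(1-s^2/s_0^2)_+^4$. Its Fourier transform, and each derivative of that transform, is $O(|x|^{-5})$. For a test function $\chi$, put
\[
S[\chi]=\frac D{2\pi}\int\chi(s)\,|\psi_s\rangle\langle\psi_s|\,ds .
\]
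Let $S_J[\chi]$ be its compression to the levels in an interval $J$. In the coordinates $x_i=D\rho(E)(E_i-E)$ centred at $E$, the matrix elements are
\begin{equation}
S[\chi]_{ij}=\frac{D\sqrt{w_iw_j}}2\int\chi_E(u)\,e^{-i\pi u(x_i-x_j)}\,du,\qquad \chi_E(u)=\rho(E)\,\chi(\pi\rho(E)u).
\label{eq:local}
\end{equation}

For the circular ensemble, with eigenvalues $e^{-2\pi ix_j/D}$, put
\[
S^\circ[\chi]=\sum_{k\in\mathbb Z}\chi(2k/D)\,U^k|\psi_0\rangle\langle\psi_0|U^{-k}.
\]
By Poisson summation, its matrix elements are the $D$-periodization of~\eqref{eq:local} with $\chi_E=\chi$. Finally, let $g_\delta(\lambda)=\lambda/(\lambda+\delta)$ for $\delta>0$.

\begin{lemma}
\label{lem:local}
Make the assumptions of Theorem~\ref{thm:main}, and let $\chi,\zeta$ be test functions.

(a) For every $\varepsilon>0$ there is a $K$ such that, for large $D$, $S[\zeta]$ is the sum of a matrix of norm at most $K$ and a matrix of expected trace norm at most $\varepsilon D$. The same holds for $S^\circ[\zeta]$.

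(b) The limits
\[
\mathfrak a_\delta(\chi)=\lim_{D\to\infty}\tfrac1D\,\EE\Tr g_\delta(S^\circ[\chi]),\qquad
\mathfrak b_\delta(\chi,\zeta)=\lim_{D\to\infty}\tfrac1D\,\EE\Tr S^\circ[\zeta]\,g_\delta(S^\circ[\chi])
\]
exist. For every compact interval $J\subset I_0$,
\[
\tfrac1D\,\EE\Tr g_\delta(S_J[\chi])\to\int_J\mathfrak a_\delta(\chi_E)\,\rho\,dE,\qquad
\tfrac1D\,\EE\Tr S[\zeta]\,g_\delta(S_J[\chi])\to\int_J\mathfrak b_\delta(\chi_E,\zeta_E)\,\rho\,dE .
\]
\end{lemma}

\begin{proof}
Cut the energy axis into blocks of length $L/D$, where $L\ge1$, with a uniformly random offset. For $S=S_J[\chi]$ or $S_J[\zeta]$, let $S^L$ be the block-diagonal part of $S$. It is again positive. We first show that
\begin{equation}
\EE\|S-S^L\|_1=O(D/L).
\label{eq:cut}
\end{equation}
Divide each block into cells of length comparable to $1/D$, and let $\Gamma_a=D\sum_{i\in a}w_i$ be the weight of cell $a$. On a pair of cells $a,b$, multiply the smooth kernel in~\eqref{eq:local} by a smooth cutoff and expand it in a double Fourier series. The coefficients have absolute sum $O((1+|a-b|)^{-5})$. Each Fourier mode gives a rank-one matrix of trace norm $\sqrt{\Gamma_a\Gamma_b}\le\Gamma_a+\Gamma_b$. Summing over pairs of cells in different blocks gives
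\[
\|S-S^L\|_1\le \text{const}\cdot D\sum_iw_i\,(1+r_i)^{-4},
\]
where $r_i/D$ is the distance from $E_i$ to the nearest cut. The average over the offset gives~\eqref{eq:cut}.

Now look at the block that starts at a uniformly chosen $E\in J$. By (H2), applied to all subintervals of $J$, the marked points $(x_i,Dw_i)$ in this block converge in law jointly with $E$. The limit is $\mathrm{Sine}_\beta$ on $[0,L\rho(E)]$ with independent marks $\gamma_i$. By (H1), the mean total weight of the block converges to the mean of the limit. The block weights are therefore uniformly integrable.

The trace of a block of $S_J[\zeta]^L$ is proportional to its weight. Blocks of bounded weight thus have bounded norm, and the others have small total trace. With~\eqref{eq:cut}, this proves (a) for $S_J[\zeta]$. To pass to $S[\zeta]$, note that
\[
\|S[\zeta]-S_J[\zeta]\|_1\le\text{const}\cdot D\Big(\sum_{E_i\notin J}w_i\Big)^{1/2},
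\]
which is a small multiple of $D$ in expectation when $J$ carries most of $\rho$.

For (b), we may replace $S[\zeta]$ by $S_J[\zeta]$, because $g_\delta(0)=0$. The resolvent identity gives $\|g_\delta(S)-g_\delta(S^L)\|_1\le\|S-S^L\|_1/\delta$, and this difference has operator norm at most one. By (a) and~\eqref{eq:cut}, replacing all matrices by their block-diagonal parts changes the two normalized expected traces by an amount that vanishes as $D\to\infty$ and then $L\to\infty$.

After the replacement, each trace is a sum over blocks. The summand is a continuous function of the marked points, bounded by a constant times the block weight. The first normalized trace thus converges to $\int_J\mathfrak a_\delta^{(L\rho(E))}(\chi_E)\,\rho\,dE$. Here $\mathfrak a_\delta^{(\ell)}$ is the expected trace per unit length for marked $\mathrm{Sine}_\beta$ on $[0,\ell]$. The second trace behaves in the same way, with a functional $\mathfrak b_\delta^{(\ell)}$.

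The same argument applies on the circle, with one shorter block, for every test function and block length. It shows that $\mathfrak a_\delta$ and $\mathfrak b_\delta$ exist and are the limits of $\mathfrak a_\delta^{(\ell)}$ and $\mathfrak b_\delta^{(\ell)}$ as $\ell\to\infty$. Since $\mathfrak a_\delta^{(\ell)}\le1$ and $\mathfrak b_\delta^{(\ell)}(\chi,\zeta)\le\frac12\int\zeta$, dominated convergence in $E$ finishes the proof.
\end{proof}

\begin{lemma}
\label{lem:calib}
Let $\chi(u)=c\,(1-u^2/\nu^2)_+^4$ with $c>0$ and $0<\nu<1$. Let $\zeta$ be a test function supported in $(0,\infty)$. As $\delta\downarrow0$,
\[
\mathfrak a_\delta(\chi)\uparrow\nu,\qquad \mathfrak b_\delta(\chi,\zeta)\uparrow\frac12\int\zeta(u)\,\PP(X_u<\nu)\,du .
\]
\end{lemma}

\begin{proof}
The range of $S^\circ[\chi]$ is spanned by the vectors $U^k\psi_0$ with $|k|<\nu D/2$. This is the span of the first $n=\nu D+O(1)$ Krylov vectors. Let $P$ be the projector onto it.

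We need to show that few nonzero eigenvalues are small. Discard the two extreme values of $k$, which changes eigenvalue counts by $O(1)$ and leaves $n'=n-2$ vectors. The product of the nonzero eigenvalues is then $\prod_k\chi(2k/D)=e^{O(D)}$ times the Gram determinant of these vectors. That Toeplitz determinant equals $\prod_{j\le n'-2}(1-|\alpha_j|^2)^{n'-1-j}$~\cite{Simon}. By~\eqref{eq:KN}, minus its logarithm has mean
\[
\kappa\sum_{j\le n'-2}\frac{n'-1-j}{D-1-j}\le\kappa D .
\]
Since also $\Tr S^\circ[\chi]=O(D)$, the expected number of eigenvalues in $(0,\sqrt\delta)$ is $O(D/|\log\delta|)+O(1)$. Hence
\[
\lim_{\delta\to0}\ \limsup_{D\to\infty}\ \tfrac1D\,\EE\|P-g_\delta(S^\circ[\chi])\|_1=0 .
\]
This gives the first limit. By Lemma~\ref{lem:local}(a), it also lets us replace $g_\delta(S^\circ[\chi])$ by $P$ in the second. Theorem~\ref{thm:finite} and Proposition~\ref{prop:conv} give
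\[
\tfrac1D\,\EE\Tr S^\circ[\zeta]P=\tfrac1D\sum_k\zeta(2k/D)\,\PP(W_{2k}<n)\longrightarrow\frac12\int\zeta(u)\,\PP(X_u<\nu)\,du .
\]
Here we used that $X$ has unit speed, so that it spends no time at $\nu$.
\end{proof}

\subsection*{Proof of Theorem~\ref{thm:main}}

Fix $0<p<1$ and put $n=\lfloor pD\rfloor$. Let $\varepsilon>0$. Since $\rho_p$ is lower semicontinuous with integral $p$, there are finitely many disjoint compact intervals $J_r\subset I_0$ and numbers $s_r$ with
\[
0<s_r<\pi\min_{J_r}\rho_p,\qquad \sum_r\frac{|J_r|\,s_r}{\pi}>p-\varepsilon .
\]
Set $\chi_r=(1-s^2/s_r^2)_+^4$ and
\[
S=\sum_rS_{J_r}[\chi_r],\qquad A=g_\delta(S).
\]
Define $\nu(E)=s_r/(\pi\rho(E))$ on $J_r$, and $\nu=0$ elsewhere. Then $\nu<1$, $\nu\le\rho_p/\rho$, and $\int\nu\rho\,dE>p-\varepsilon$.

\emph{Step 1: $A$ approximates $P_n$.} The measure $\sum_iw_i\delta_{E_i}$ converges to $\rho$ in probability. Approximate the indicator of $J_r$ by continuous functions supported in $J_r$, and apply Lemma~\ref{lem:cone}. This gives $\EE\Tr(1-P_n)S=o(D)$. Since $A\le S/\delta$, we also have $\EE\Tr(1-P_n)A=o(D)$.

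By Lemmas~\ref{lem:local} and~\ref{lem:calib}, $\lim D^{-1}\EE\Tr A>p-\varepsilon$ for small $\delta$. Using $0\le A\le1$ and $\Tr P_n\le pD$, we find
\begin{equation}
\EE\Tr(P_n-A)^2\le\EE\big[\Tr P_n-\Tr A+2\Tr(1-P_n)A\big]\le\varepsilon D+o(D).
\label{eq:PA}
\end{equation}
In particular, $\limsup D^{-1}\EE\|P_n-A\|_1\le\sqrt\varepsilon$.

\emph{Step 2: convergence after averaging in time.} Let $\zeta$ be a test function supported in $(0,\infty)$. By Lemmas~\ref{lem:local} and~\ref{lem:calib},
\[
\lim_{\delta\to0}\lim_{D\to\infty}\frac{2\pi}D\,\EE\Tr S[\zeta]A=\int ds\,\zeta(s)\int dE\,\rho(E)\,\PP\big(X_{s/(\pi\rho(E))}<\nu(E)\big).
\]
Now let $\varepsilon\to0$. On the left, Step 1 and Lemma~\ref{lem:local}(a) allow us to replace $A$ by $P_n$. On the right, $\nu$ tends to $\rho_p/\rho$ from below in $L^1(\rho)$, and the event $X<\rho_p(E)/\rho(E)$ is the event $p_E(X)<p$. With $G_D(p,s)=\EE\|(1-P_{\lfloor pD\rfloor})\psi_s\|^2$, we conclude that
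\begin{equation}
\int\zeta(s)\,G_D(p,s)\,ds\longrightarrow\int\zeta(s)\,\PP(Y_s\ge p)\,ds .
\label{eq:smoothed}
\end{equation}

\emph{Step 3: convergence at a fixed time.} Take a small $p'>0$ and a continuous $0\le h\le1$ with compact support in $I_0$. The function $\rho_{p'}$ has a positive minimum on this support. For all sufficiently small $|s'-s|$, Lemma~\ref{lem:cone} gives a polynomial $q$ of degree less than $\lfloor p'D\rfloor$ with $\|q(H)-h(H)e^{-i(s'-s)DH}\|\to0$. Using $q(H)P_n\psi_s$ as a trial vector, we get
\[
\|(1-P_{\lfloor(p+p')D\rfloor})\psi_{s'}\|\le\|(1-P_n)\psi_s\|+\|(1-h(H))\psi_0\|+o(1).
\]
Hence, given $p'$ and $\varepsilon$, we have $G_D(p+p',s')\le G_D(p,s)+\varepsilon$ for all large $D$, whenever $|s-s'|$ is below a threshold independent of $D$.

Average this inequality over a short time interval, once in each direction, and apply~\eqref{eq:smoothed}. Since $Y$ has continuous paths, shrinking the interval and then letting $p',\varepsilon\to0$ gives
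\[
\PP(Y_s>p)\le\liminf_{D\to\infty}G_D(p,s)\le\limsup_{D\to\infty}G_D(p,s)\le\PP(Y_s\ge p).
\]
This is the asserted weak convergence. The means converge because $0\le n/D\le1$. \qed

\medskip
Equations~\eqref{eq:cut} and~\eqref{eq:PA} also explain the banded structure seen in~\cite{BDM}, in the case of generic states. In the normalized Hilbert--Schmidt norm, $P_n$ is close to a block-diagonal matrix, and each block depends only on the levels and weights inside it.

\section{Examples and consequences}
\label{sec:examples}

\subsection*{Unfolded spectra}

Let $\varepsilon_i$ be unfolded levels, with unit mean spacing on $[0,D]$, and put $E_i=\varepsilon_i/D-\frac12$. Then $s$ is the unfolded time $\tau$, and $\rho=1$ on $(-\frac12,\frac12)$. This density has the form~\eqref{eq:rho} with $I_\xi=\{4E^2<1-\xi^2\}$. For $E\in I_p$,
\[
\rho_p(E)=\frac2\pi\arcsin\frac p{\sqrt{1-4E^2}},\qquad\text{so}\qquad p_E(x)=\sqrt{1-4E^2}\,\sin\frac{\pi x}2 .
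\]
Integration over $E$ gives~\eqref{eq:unfolded}.

If we switch off the reversals and reflect the particle at $1$, the right side of~\eqref{eq:unfolded} becomes $\frac\pi4|\sin(\tau/2)|$. The Fourier series of this function is~\eqref{eq:BDM} with $\Phi_k=\cos k\tau$. The coefficients $1/(4k^2-1)$ are thus those of free ballistic motion.

\subsection*{Gaussian and Wigner ensembles}

The semicircle on $[-2,2]$ has $I_\xi=\{E^2<4(1-\xi)\}$ and $p_E(x)=(1-E^2/4)\,x(2-x)$. With $E=2\cos\theta$, equation~\eqref{eq:main} becomes
\begin{equation}
c_\beta(s)=\frac2\pi\int_0^\pi\sin^4\theta\;\EE\big[X_{s/\sin\theta}\,(2-X_{s/\sin\theta})\big]\,d\theta .
\label{eq:gauss}
\end{equation}
A standard normal density of states is also of the form~\eqref{eq:rho}, with $I_\xi=\{E^2<-2\log\xi\}$.

\subsection*{Dependence on the symmetry class}

For $u<1$, the particle has not yet reversed with probability
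\begin{equation}
\PP(X_u=u)=(1-u)^{2/\beta}.
\label{eq:front}
\end{equation}
The wave packet therefore has a ballistic front, which survives longer when the level repulsion is stronger.

A single reversal at $y$ leaves the particle at $|2y-u|$. For bounded $f$, and $u$ bounded away from $1$, this gives
\[
\EE f(X_u)=f(u)+\kappa\int_0^u\frac{f(|2y-u|)-f(u)}{1-y}\,dy+O(\kappa^2u^2\|f\|_{L^\infty[0,u]}).
\]
The curves~\eqref{eq:unfolded} and~\eqref{eq:gauss} therefore begin as
\[
\frac{\pi\tau}8-\frac{\tau^2}{8\beta}+O(\tau^3)\qquad\text{and}\qquad\frac{16s}{3\pi}-\Big(1+\frac2\beta\Big)s^2+O(s^3).
\]
After averaging in time, this ordering in $\beta$ persists on every time scale.

\begin{theorem}
\label{thm:mono}
Fix $\rho$ as in (H1). For every $\eta>0$, the average $\int_0^\infty\eta e^{-\eta s}c_\beta(s)\,ds$ is strictly increasing in $\beta$.
\end{theorem}

The proof is in appendix~\ref{app:mono}.

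\subsection*{The thermofield double}

Let $C_{\rm TFD}$ be the complexity for the equal weights $w_i=1/D$.

\begin{corollary}
Under (H1) and (H2), $\liminf_{D\to\infty}\EE\,C_{\rm TFD}(sD)/D\ge c_\beta(s)$ for every $s\ge0$. For an unfolded spectrum and unfolded time $0\le\tau<\pi$, every limit point of $\EE\,C_{\rm TFD}/D$ lies between
\[
\frac\pi4\,\EE\sin\!\Big(\frac\pi2X_{\tau/\pi}\Big)\qquad\text{and}\qquad\frac\pi4\sin\frac\tau2 .
\]
\end{corollary}

\begin{proof}
Each term in~\eqref{eq:C} equals $\min_{\deg q<n}\sum_iw_i|e^{-iE_it}-q(E_i)|^2$, which is concave in $w$. Generic weights have mean $1/D$ and are independent of the levels. Jensen's inequality and Theorem~\ref{thm:main} give the lower bound.

For the upper bound, apply Lemma~\ref{lem:cone} with $h$ supported in the open set $\{\pi\rho_p>\tau\}$. The probability beyond site $pD$ is then asymptotically at most the $\rho$-measure of $\{E:p_E(\tau/\pi)\ge p\}$. Integrate over $p$.
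\end{proof}

By~\eqref{eq:front}, the two bounds differ by at most $\frac\pi4[1-(1-\tau/\pi)^{2/\beta}]$. At fixed $\tau<\pi$, the TFD curve is therefore within $O(1/\beta)$ of the uniform-lattice curve.

\section{Closing remarks}
\label{sec:closing}

For generic states, the form factor and the spread complexity are two observables of one classical process. The first is given by its return probability and the second by its mean position. Theorem~\ref{thm:finite} does not use the particular laws~\eqref{eq:KN}, so it also applies to Anderson-localized quantum walks with identically distributed scatterers. It concerns the distribution at a single time, and says nothing about repeated measurements.

Three questions remain open here. The first is an explicit curve for the TFD, to which the independence theorem of Killip and Nenciu does not apply. The second is the ordering of the peak heights themselves, which~\eqref{eq:front} suggests but Theorem~\ref{thm:mono} does not imply. The third is holographic. If Krylov position is wormhole length, a reversal turns an expanding interior into a contracting one. It would be interesting to obtain the rate $(2i-1)\sigma(x)$ from a sum over geometries.

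\appendix

\section{Proof of the light-cone lemma}
\label{app:cone}

By passing to subsequences we may assume that the convergence in (H1) is almost sure, and fix a realization. Let $B$ be a polynomial of degree $\lfloor pD\rfloor$ whose zeros are all the levels outside $\bar I_p$, together with some points of $I_p$. Since $\rho_p=\rho$ outside $I_p$, we can choose these points so that $D^{-1}$ times the zero counting measure converges weakly to $\rho_p\,dE$.

The Green function $\mathcal G_\xi(z)=\int\log|z-y|\,\omega_\xi(y)\,dy-\log(|I_\xi|/4)$ is nonnegative and vanishes on $\bar I_\xi$. The intervals are nested, so for $E\in\bar I_p$ and nonreal $z$,
\[
V(z):=\int\log\frac{|z-y|}{|E-y|}\,\rho_p(y)\,dy=\int_0^p\mathcal G_\xi(z)\,d\xi
\]
does not depend on $E$. Subtracting $\mathcal G_\xi(v)\ge0$ gives, for real $v$ and $d>0$,
\[
V(v\pm id)\ge\frac12\int\log\Big(1+\frac{d^2}{(v-y)^2}\Big)\rho_p(y)\,dy\ge0 .
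\]

By lower semicontinuity, there are $r>0$ and $s_1>s_0$ such that $\pi\rho_p\ge s_1$ within distance $2r$ of $\operatorname{supp}h$. Recall that $\frac12\int\log(1+d^2/y^2)\,dy=\pi d$. It follows that $V(v\pm id)\ge s_1d-O(d^2)$ when $v$ is within distance $r$ of $\operatorname{supp}h$. Fix $d$ so small that this lower bound and $r^2$ both exceed $s_0d+2d^2$.

For $E_*\in\operatorname{supp}h$ and $|s|\le s_0$, let
\[
\Psi(z)=\exp\big(-D(z-E_*)^2-isDz\big).
\]
On the lines $z=v\pm id$ we have $D^{-1}\log|\Psi|\le-(v-E_*)^2+d^2+s_0d$. Treating $|v-E_*|\le r$ and $|v-E_*|>r$ separately, we obtain on both lines
\begin{equation}
D^{-1}\log|\Psi(z)|-V(z)\le-d^2 .
\label{eq:gain}
\end{equation}

Let $q$ be the polynomial of degree less than $\lfloor pD\rfloor$ that interpolates $\Psi$ at the zeros of $B$. For real $E$, Hermite's formula reads
\[
\Psi(E)-q(E)=\frac1{2\pi i}\int\frac{B(E)}{B(z)}\,\frac{\Psi(z)}{z-E}\,dz ,
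\]
where the contour is the boundary of the strip $|\operatorname{Im}z|<d$. The error vanishes at all levels outside $\bar I_p$.

For $E\in\bar I_p$ and $z$ in a compact part of the contour, the function $\log(|E-y|/|z-y|)$ is jointly upper semicontinuous and bounded above. Weak convergence of the zeros and continuity of $V$ then give, uniformly in such $E$ and $z$,
\[
D^{-1}\log|B(E)/B(z)|\le-V(z)+o(1).
\]
For large $|z|$ we use $|B(E)/B(z)|\le(1+|z-E|/d)^D$, which is dominated by the Gaussian factor in $\Psi$. With~\eqref{eq:gain}, this shows that $\max_i|\Psi(E_i)-q(E_i)|$ is exponentially small in $D$, uniformly in $E_*$ and $s$.

Finally, multiply by $\sqrt{D/\pi}\,h(E_*)$ and integrate over $E_*$. The convolution of $h$ with this Gaussian converges uniformly to $h$, which proves Lemma~\ref{lem:cone}. \qed

\section{Monotonicity in the Dyson index}
\label{app:mono}

If $s$ is exponentially distributed, so is $s/(\pi\rho(E))$ for each $E$. The function $p_E$ is strictly increasing. To prove Theorem~\ref{thm:mono}, it therefore suffices to show that the sum $\mathcal P$ in~\eqref{eq:Laplace} is strictly decreasing in $\kappa$. We allow separate values $\kappa_L$ in $Q$ and $\kappa_R$ in $R$, and vary them one at a time.

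We first truncate the chains. Stop the right chain when it reaches $m=K$ or $y=1-1/K$. In the left chain, suppress the jump from $K$ to $K+1$. Neither chain explodes, so the truncated quantities converge pointwise as $K\to\infty$. They solve finite linear systems. The propagators of these systems are limits of alternating products of jump semigroups and multiplications by decreasing exponentials in $m$.

Under either jump semigroup, the first differences of a sequence obey a linear system with nonnegative off-diagonal coefficients. Under the right semigroup, so do the second differences. Hence the left propagator preserves nonnegative nonincreasing sequences, and the right propagator preserves those that are also convex.

\emph{Dependence on $\kappa_R$.} By the above, $R_m$ is convex in $m$. For the truncated system, Duhamel's formula writes $\partial R/\partial\kappa_R$ as an integral of positive propagators applied to $m^2(R_{m+1}-2R_m+R_{m-1})\ge0$. So every $R_m$ is nondecreasing in $\kappa_R$, and this persists as $K\to\infty$. Since
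\[
\mathcal P=Q_0-\sum_{m\ge1}(Q_{m-1}-Q_m)R_m ,
\]
the sum $\mathcal P$ is nonincreasing in $\kappa_R$.

\emph{Dependence on $\kappa_L$.} The sequence $h_m(x)=R_m(x)-R_{m+1}(x)$ is nonnegative and nonincreasing, and has sum one. For $y<x$, let $h(y)$ be its image under the transpose of the left propagator from $y$ to $x$. The left generator is a symmetric matrix, so this transpose is a product of the same factors in reverse order. Thus $h(y)$ is again nonnegative, nonincreasing, nonzero and summable.

For the truncated system, Duhamel's formula and a summation by parts give
\[
-\frac{\partial\mathcal P}{\partial\kappa_L}=\int_0^x\frac{dy}{1-y}\sum_{m<K}(m+1)^2\,\big[Q_m(y)-Q_{m+1}(y)\big]\big[h_m(y)-h_{m+1}(y)\big].
\]
Every term is nonnegative. Integrate over an interval of $\kappa_L$ and let $K\to\infty$, using Fatou's lemma. In the limit, $Q_m(y)>Q_{m+1}(y)$ for every $m$, because $T^L_m$ is strictly increasing in $m$. Also $h_m(y)>h_{m+1}(y)$ for at least one $m$, because $h(y)$ is nonzero and summable. The decrease of $\mathcal P$ is therefore strict. \qed

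\end{document}
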